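# How much crackle can lookout take? Exact conditions for admissible Rips bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *lookout* anomaly detection algorithm uses a Rips death time as the bandwidth of a kernel density estimate. Hyndman, Kandanaarachchi and Turner showed that the $\omega_n$-th death time is admissible when the density is smooth and $\omega_n/n$ stays away from $0$ and $1$. We replace this with necessary and sufficient conditions on $\omega_n$, for every class of densities defined by a moment condition and an $L^q$ condition. We also settle their open problem on the largest-gap bandwidth, which is admissible for Gaussian samples and is not admissible for power-law samples.

## 1 Introduction

Density-based anomaly detection flags the observations at which an estimated density is small, so it depends on a sound choice of bandwidth. The *lookout* algorithm of Kandanaarachchi and Hyndman (2022) reads its bandwidth from the largest gap between the death times in degree zero persistent homology. Hyndman et al. (2026) replaced the largest gap with a quantile, and supported the change with an admissibility theorem.

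In this paper, we determine exactly which death times may be used, and then apply the answer to the original largest-gap rule. We begin with the definitions and the earlier results.

### 1.1 Kernel density estimation

Let $X_1,X_2,\dots$ be independent points of $\mathbb R^m$ with density $f$ and law $\mu$. Write $S_n=\{X_1,\dots,X_n\}$, and let $\mu_n$ be its empirical measure. For a probability density $K$, put $K_h(x)=h^{-m/2}K(x/\sqrt h)$. The estimate with bandwidth matrix $h_nI_m$ is
$$\hat f_n=K_{h_n}*\mu_n ,$$
and its mean integrated squared error (MISE) is $\mathbb E\|\hat f_n-f\|_2^2$. The next definition is due to Hyndman et al. (2026).

**Definition 1** (Admissible bandwidth). A data-dependent sequence $h_n$ is *admissible* if, almost surely, $h_n\to0$ and $nh_n^{m/2}\to\infty$.

We also keep their name for the following smoothness condition.

**A1** $f\in C^2\cap L^2$, and each second-order partial derivative of $f$ lies in $L^2\cap L^\infty$.

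### 1.2 Rips death times

The Rips complex at scale $r$ joins two points when their distance is at most $r$. Let $N(n,r)$ be its number of components on $S_n$, and let $D(n,r)=n-N(n,r)$. The finite death times $d_1\le\dots\le d_{n-1}$ are the edge lengths of a minimal spanning tree of $S_n$. They satisfy
$$d_k\le r\iff D(n,r)\ge k\iff N(n,r)\le n-k. \tag{1}$$
Note that $D(n,r)$ is the largest number of edges of a forest in the complex. It is therefore nondecreasing in $n$ and $r$. It is at most the number of edges, and at most the number of non-isolated points.

We write $B(x,r)$ for a closed ball, $b_m$ for the volume of the unit ball, and $T(R)=\mathbb P(\|X_1\|>R)$. The letters $c,C$ denote positive constants that may change between lines. An *$r$-cell* is a cube of the standard grid with side $r/\sqrt m$. Points in the same $r$-cell are joined at scale $r$, so for $R\ge r$,
$$N(n,r)\le C(R/r)^m+\#\{i\le n:\|X_i\|>R\}, \tag{2}$$
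where $C$ depends only on $m$.

### 1.3 The lookout bandwidths

Throughout, $\omega_n\in\{1,\dots,n-1\}$ is a deterministic sequence, which need not be monotone. Our starting point is Theorem 14 of Hyndman et al. (2026).

**Theorem 2** (Hyndman, Kandanaarachchi and Turner). *If $f$ satisfies A1 and $0<\liminf\omega_n/n\le\limsup\omega_n/n<1$, then $d_{\omega_n}$ is admissible.*

Their estimates give the two limits in probability, and our almost sure results do not rely on them. They also show that $d_{n-1}\to0$ for Gaussian samples, and that $n-\omega_n=\frac14n^{1-2/m}$ fails for the density $c_m/(1+\|x\|^{m+1})$ when $m\ge3$. The failure is caused by *crackle* (Adler et al. 2014), the scattered components in the tail of a sample.

The original algorithm uses $d_*=d_{i_*}$, where $i_*$ maximizes $d_{i+1}-d_i$. Hyndman et al. (2026, Section 2.5) expect $d_*$ to be admissible for Gaussian samples and inadmissible for fat tails, and leave this as an open problem.

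Three parts of the range of death times have been studied in geometric probability. For ranks proportional to $n$, laws of large numbers are given by Penrose and Yukich (2003) and Mitsche and Penrose (2021). The strong laws in the latter paper can already be used to remove A1 from Theorem 2, so we do not claim that case as new. For bounded ranks, Poisson limits for short distances go back to Silverman and Brown (1978) and Jammalamadaka and Janson (1986). For $d_{n-1}$ with unbounded support, limits in distribution or probability are given by Penrose (1998), Hsing and Rootzén (2005), Owada and Adler (2017) and de Kergorlay (2021). The last two find the connectivity scale $\log\log n/\psi'(\psi^{-1}(\log n))$ for regular superexponential densities $e^{-\psi(\|x\|)}$. This scale points to the borderline $\psi(R)=R\log R$ that appears below.

### 1.4 The improved conditions

For $0\le p<\infty$ and $1\le q\le\infty$, let $\mathcal F_{p,q}$ be the set of densities in $L^q$ with finite $p$-th moment. In particular, $\mathcal F_{0,1}$ contains every density. Put $w_j=\min\{\omega_n:2^j\le n<2^{j+1}\}$, and consider the conditions
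$$\liminf_{n\to\infty}\frac{n-\omega_n}{n^{m/(m+p)}}>0, \tag{U}$$
$$\liminf_{n\to\infty}\frac{\omega_n}{n^{2-q}}>0, \tag{L}$$
$$\sum_{j\ge1}\frac{A^{w_j}}{w_j!}<\infty\quad\text{for every }A>0. \tag{S}$$
By Stirling's formula, (S) holds if eventually $\omega_n\ge(1+\varepsilon)\log\log n/\log\log\log n$ for some $\varepsilon>0$. It fails if eventually $\omega_n\le\log\log n/\log\log\log n$.

We obtain three improvements.

1. The bandwidth $d_{\omega_n}$ is admissible throughout $\mathcal F_{p,q}$ **if and only if** (U) holds, together with (L) when $q<2$ or (S) when $q\ge2$ (Theorem 12). Under A1, the lower limit on $\omega_n$ in Theorem 2 thus falls from order $n$ to order $\log\log n/\log\log\log n$, and it can fall no further.
2. For each $f\in L^2$ and the usual kernels, the MISE tends to zero if and only if $\omega_n\to\infty$ and $d_{\omega_n}\to0$ in probability (Theorem 13).
3. The bandwidth $d_*$ is admissible for every Gaussian and for no power law (Theorems 14 and 15). Suppose $m\ge2$ and $f=e^{-\psi(\|x\|)}$, with $\psi$ convex, nondecreasing and of polynomial growth. Then $d_*$ is admissible if and only if $\psi(R)/(R\log R)\to\infty$ (Theorem 16).

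### 1.5 Outline of the paper

Section 2 proves matching bounds and counterexamples for $d_{\omega_n}$, and combines them into the main theorem. Section 3 treats $d_*$. Section 4 discusses the scope of the results.

## 2 Sharp bounds on $d_{\omega_n}$

Admissibility can fail because $d_{\omega_n}$ is too large or because it is too small. We first identify the distributions for which no death time is too large.

### 2.1 Limit of $d_{n-1}$ for general samples

For $r>0$, define the nonincreasing function
$$J(r)=\int\frac{\mu(dx)}{\mu(B(x,r))}.$$
It plays a similar role to the integral in the test for almost sure stability of sample maxima (Barndorff-Nielsen 1963).

**Theorem 3.** *If $\mu$ has connected support, then almost surely*
$$\limsup_{n\to\infty}d_{n-1}=\inf\{r>0:J(r)<\infty\},$$
*where $\inf\emptyset=\infty$.*

*Proof.* Call $X_n$ *$r$-new* if $B(X_n,r)$ contains no earlier point. The expected number of $r$-new points is
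$$\sum_{n\ge1}\int\big(1-\mu(B(x,r))\big)^{n-1}\mu(dx)=J(r).$$

Suppose $J(r)<\infty$. Almost surely there is an index $n_0$ after which no point is $r$-new. By induction, every later point is connected to $S_{n_0}$ at scale $r$ through earlier points. Since the support is connected, any two of its points are linked by a finite chain in the support with steps at most $r/3$. The sequence $(X_i)$ is almost surely dense in the support, so each point of the chain is within $r/3$ of a sample point. Hence $S_{n_0}$ eventually lies in a single component, and then $d_{n-1}\le r$.

Suppose $J(r)=\infty$. Let $E_Q$ be the event that the $r$-cell $Q$ contains an $r$-new point. A cell contains at most one such point, so $\sum_Q\mathbb P(E_Q)=\infty$. Let the points arrive at the times of an independent unit-rate Poisson process. This gives a Poisson process on $\mathbb R^m\times(0,\infty)$, and $E_Q$ depends only on its points within spatial distance $r$ of $Q$.

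The cells therefore split into finitely many classes, within each of which the events $E_Q$ are independent. The sum diverges on one class. By the second Borel–Cantelli lemma, infinitely many $X_n$ are $r$-new, and $d_{n-1}>r$ for each such $n\ge2$. ∎

**Lemma 4.** *If $J(r)<\infty$ for all $r>0$, then $-\log T(R)/(R\log R)\to\infty$. If $f$ is log-concave, then $J(r)<\infty$ for all $r>0$ if and only if*
$$\frac{-\log f(x)}{\|x\|\log\|x\|}\to\infty\quad\text{as }\|x\|\to\infty. \tag{3}$$

*Proof.* For the first claim we may assume $T>0$ everywhere. Fix $r$ and let $T_k=T(kr)$. If $\|x\|>(k+1)r$, then $\mu(B(x,r))\le T_k$. Thus
$$\sum_{k\ge0}\frac{T_{k+1}-T_{k+2}}{T_k}\le J(r).$$
The tail of this series starting at $k$ is at least $T_{k+1}/T_k$, so this ratio tends to zero. Hence $T_{k+1}-T_{k+2}\ge T_{k+1}/2$ eventually, and $\sum_kT_{k+1}/T_k<\infty$. The arithmetic–geometric mean inequality now gives $T_k\le(C/k)^k$. So $\liminf-\log T(R)/(R\log R)\ge1/r$, and $r$ is arbitrary.

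Now let $f$ be log-concave. After a translation, $f\ge c$ on some ball $B(0,\rho)$. For $0<t<1$, we then have $f\ge c^tf(x)^{1-t}$ on $B((1-t)x,t\rho)$. Taking $t=1/2$ gives $f(x)^{1/2}\le CT(\|x\|/3)$ for large $\|x\|$. By the first claim, (3) is necessary.

Taking $t=r/(2\|x\|)$ puts this ball inside $B(x,r)$ for large $\|x\|$. Therefore, where $f(x)>0$,
$$\frac{f(x)}{\mu(B(x,r))}\le C\|x\|^mf(x)^{r/(2\|x\|)}.$$
Under (3), the right side decays faster than every power of $\|x\|$. Each $r$-cell contributes at most $1$ to $J(r)$, so bounded sets contribute a finite amount. Thus $J(r)<\infty$. ∎

### 2.2 Counterexamples where $d_{\omega_n}$ is not admissible

Like Hyndman et al. (2026), we force a large death time by finding many isolated points.

**Lemma 5.** *Let $k\ge1$. Suppose a Borel set $V$ satisfies $n\mu(V)\ge16k$, and that $n\mu(B(x,r))\le1/16$ for all $x\in V$. Then $\mathbb P(d_{n-k}>r)\ge1/2$.*

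*Proof.* Put $\lambda=n\mu(V)$. By Chebyshev's inequality, $V$ contains more than $\lambda/2$ sample points with probability at least $1-4/\lambda\ge3/4$. The expected number of non-isolated points in $V$ is at most $\lambda/16$, so there are fewer than $\lambda/4$ with probability at least $3/4$. When both events occur, $N(n,r)>\lambda/4>k$. Now apply (1). ∎

**Counterexample 6.** *If (U) fails, there is a bounded density with finite $p$-th moment, satisfying A1, for which $\mathbb P(d_{\omega_n}>1)\ge1/2$ for infinitely many $n$.*

*Proof.* Put $\theta=m/(m+p)$. Let $\phi$ be a smooth density supported in $B(0,1)$, and write $\phi_R(x)=R^{-m}\phi(x/R)$. Set $R_0=1$. Since (U) fails, we can choose $n_1<n_2<\cdots$ so that, with $R_i=n_i^{\theta/m}$,
$$32(n_i-\omega_{n_i})\le2^{-i}n_i^\theta$$
and $\phi_{R_i}$ gives mass at least $1/2$ to $V_i=\{x:\|x\|>R_{i-1}+1\}$. Define
$$f=\sum_{i\ge0}a_i\phi_{R_i},\qquad a_i=2^{-i}n_i^{\theta-1}\ \ (i\ge1),\qquad a_0=1-\sum_{i\ge1}a_i .$$
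As $R_i\ge1$, the $L^2$ and $L^\infty$ norms of $\phi_{R_i}$ and its derivatives are at most those for $\phi$. So $f$ is bounded and satisfies A1. Its $p$-th moment is finite because $a_iR_i^p=2^{-i}$ for $i\ge1$.

We have $n_i\mu(V_i)\ge16(n_i-\omega_{n_i})$. Outside $B(0,R_{i-1})$,
$$n_if\le n_i\|\phi\|_\infty\sum_{l\ge i}2^{-l}/n_l\le C2^{-i}.$$
Lemma 5 therefore applies with $r=1$ for all large $i$. ∎

**Counterexample 7.** *If $1\le q<2$ and (L) fails, there is a density in $L^q$, supported in $[0,1]^m$, for which $\mathbb P(n^2d_{\omega_n}^m\le m^{m/2})\ge1/2$ for infinitely many $n$.*

*Proof.* For large $n$, let $V_n\subset[0,1]^m$ be a union of $\omega_n$ disjoint cubes of volume $n^{-2}$, and let $g_n=8n\mathbf 1_{V_n}$. Then
$$\|g_n\|_1\le\|g_n\|_q=8(\omega_nn^{q-2})^{1/q}.$$
Choose a subsequence with $\sum_i\|g_{n_i}\|_q\le1$. Add a nonnegative constant on $[0,1]^m$ to $\sum_ig_{n_i}$ to obtain a density $f\in L^q$.

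For $n=n_i$, the number of sample points in $V_n$ is binomial with mean at least $8\omega_n$. By Chebyshev's inequality, it is at least $2\omega_n$ with probability at least $1/2$. In that case, spanning trees within the $\omega_n$ cubes have at least $\omega_n$ edges in total. So $d_{\omega_n}\le\sqrt m\,n^{-2/m}$. ∎

### 2.3 Upper bounding the death times

The bounds here count occupied cells, as in the infinite urn schemes of Karlin (1967).

**Theorem 8.**

*(a) If $f$ has finite $p$-th moment and (U) holds, then $d_{\omega_n}\to0$ almost surely.*

*(b) Suppose $c\|x\|^{-\alpha}\le f(x)\le C\|x\|^{-\alpha}$ for large $\|x\|$, where $\alpha>m$. If $(n-\omega_n)/n^{m/\alpha}\to\infty$, then $d_{\omega_n}\to0$ almost surely. Otherwise $d_{\omega_n}$ does not tend to $0$ even in probability.*

*Proof.* (a) Let $\theta=m/(m+p)$. By (1), it suffices to show that $N(n,r)=o(n^\theta)$ almost surely for each fixed $r>0$. If $p=0$, then (2) and the strong law give $\limsup N(n,r)/n\le T(R)$, and we let $R\to\infty$.

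If $p>0$, fix $\varepsilon>0$ and let $Y_j$ count the indices $i\le2^{j+1}$ with $\|X_i\|>\varepsilon2^{j/(m+p)}$. Summing a geometric series gives
$$\mathbb E\sum_j2^{-j\theta}Y_j=2\sum_j2^{jp/(m+p)}\,T(\varepsilon2^{j/(m+p)})\le C\,\mathbb E\|X_1/\varepsilon\|^p<\infty .$$
So $Y_j=o(2^{j\theta})$ almost surely. Apply (2) with $R=\varepsilon2^{j/(m+p)}$ for $2^j\le n<2^{j+1}$. This gives $\limsup N(n,r)/n^\theta\le C(\varepsilon/r)^m$, and we let $\varepsilon\to0$.

(b) Here $T(R)$ has order $R^{m-\alpha}$. Take $R=n^{1/\alpha}$ in (2). The last term is binomial with mean of order $n^{m/\alpha}$. Chernoff's bound and the Borel–Cantelli lemma give $N(n,r)=O(n^{m/\alpha})$ almost surely for each $r$. This proves the first assertion.

Otherwise, $n-\omega_n=O(n^{m/\alpha})$ along a subsequence. Let $V=\{x:\|x\|>\varepsilon n^{1/\alpha}\}$. For large $n$, $x\in V$ and $r\le1$,
$$n\mu(V)\ge c\,\varepsilon^{m-\alpha}n^{m/\alpha},\qquad n\mu(B(x,r))\le C\varepsilon^{-\alpha}r^m,$$
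with constants independent of $\varepsilon$ and $r$. Choose $\varepsilon$ small, then $r$ small, and apply Lemma 5 along the subsequence. ∎

For the density $c_m/(1+\|x\|^{m+1})$, the exact threshold for $n-\omega_n$ is therefore $n^{m/(m+1)}$, in every dimension.

### 2.4 Lower bounding the death times

Given $t>0$, define $r_j$ by $r_j^m=t4^{-j}$. For $2^j\le n<2^{j+1}$, (1) and monotonicity give
$$n^2d_{\omega_n}^m\le t\ \Longrightarrow\ D(2^{j+1},r_j)\ge w_j. \tag{4}$$
If $f\in L^2$, the Cauchy–Schwarz inequality bounds the density of $X_1-X_2$ by $\|f\|_2^2$. Hence
$$\mathbb P(\|X_1-X_2\|\le r)\le b_m\|f\|_2^2\,r^m. \tag{5}$$

We also use the maximal function $Mf(x)=\sup_{r>0}\mu(B(x,r))/(b_mr^m)$. By the Hardy–Littlewood theorem (Stein 1970, Chapter I), $Mf$ is finite almost everywhere, and $\|Mf\|_q\le C\|f\|_q$ for $q>1$.

The first lemma produces many short edges from one block of the sample.

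**Lemma 9.** *Let $f\in L^2$, $A>0$ and $t=32m^{m/2}A/\|f\|_2^2$. For all large $j$ and all $1\le w\le j$, the Rips complex of $\{X_i:2^{j-1}<i\le2^j\}$ at scale $r_j$ contains a forest with $w$ edges with probability at least $\frac14e^{-A}A^w/w!$.*

*Proof.* Split the block into two halves of size $\ell=2^{j-2}$. Let $v$ be the volume of an $r_j$-cell, so that $\ell^2v=2A/\|f\|_2^2$. Put $\lambda_Q=\ell\mu(Q)$ for each cell $Q$. The cell averages of $f$ converge to $f$ in $L^2$, so $\sum_Q\lambda_Q^2\to2A$. Also $\lambda_Q^2\le\ell^2v\int_Qf^2$, so $\max_Q\lambda_Q\to0$.

Let $U$ be the union of the cells occupied by the first half. Occupancy indicators of distinct cells are negatively correlated. Hence
$$\mathbb E[\ell\mu(U)]=\sum_Q\lambda_Q\big(1-(1-\lambda_Q/\ell)^\ell\big)\to2A,\qquad \operatorname{Var}(\ell\mu(U))\le\sum_Q\lambda_Q^3\to0 .$$
For large $j$, we therefore have $\mu(U)\ge A/\ell$ with probability at least $1/2$.

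Given such a first half, the number of second-half points in $U$ stochastically dominates a $\operatorname{Bin}(\ell,A/\ell)$ variable. That variable equals $w$ with probability $(1+o(1))e^{-A}A^w/w!$, uniformly in $w\le j$. Joining each second-half point in $U$ to one first-half point in its cell gives a forest. ∎

The resulting test does not depend on the density or the dimension. The scale $\log\log n/\log\log\log n$ also occurs in the work of Kiefer (1972) on small quantiles of independent observations.

**Theorem 10.** *Let $f\in L^2$. If (S) holds, then $nd_{\omega_n}^{m/2}\to\infty$ almost surely. If (S) fails, then $\liminf nd_{\omega_n}^{m/2}<\infty$ almost surely.*

*Proof.* Assume (S), fix $t>0$, and let $G_j$ be the Rips graph of $S_{2^{j+1}}$ at scale $r_j$. The definition of $Mf$ and the Cauchy–Schwarz inequality give
$$\mu(B(x,r_j))\le C\min\{4^{-j}Mf(x),\,2^{-j}\}.$$
So the expected number of two-edge paths in $G_j$ is at most
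$$8^{j+1}\int f(x)\,\mu(B(x,r_j))^2\,dx\le C\int f\,\min\{2^{-j}(Mf)^2,\,2^j\}.$$
We have $\sum_j\min\{2^{-j}y^2,2^j\}\le4y$ for $y\ge0$. These expectations therefore sum to at most $C\int f\,Mf\le C\|f\|_2^2$. Almost surely, the edges of $G_j$ are vertex-disjoint for all large $j$.

Vertex-disjoint edges occur independently. By (5), the probability that $G_j$ has $w_j$ such edges is at most
$$\frac1{w_j!}\left(\binom{2^{j+1}}2b_m\|f\|_2^2\,r_j^m\right)^{w_j}\le\frac{(2b_m\|f\|_2^2\,t)^{w_j}}{w_j!}.$$
This is summable by (S), so almost surely $D(2^{j+1},r_j)<w_j$ for all large $j$. By (4), $n^2d_{\omega_n}^m>t$ eventually. Now let $t$ run through the positive integers.

Conversely, suppose the series in (S) diverges for some $A$. The terms with $w_j>j$ have a finite sum, so the terms with $w_j\le j$ have an infinite sum. The blocks in Lemma 9 are independent. With the $t$ of that lemma, the second Borel–Cantelli lemma shows that almost surely $D(2^j,r_j)\ge w_j$ for infinitely many $j$. For each such $j$, choose $n\in[2^j,2^{j+1})$ with $\omega_n=w_j$. Then $d_{\omega_n}\le r_j$, so $n^2d_{\omega_n}^m\le4t$. ∎

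**Theorem 11.** *If $f\in L^q$ with $1\le q<2$, and (L) holds, then $nd_{\omega_n}^{m/2}\to\infty$ almost surely.*

*Proof.* Fix $t>0$ and write $D_j=D(2^{j+1},r_j)$. By (4) and (L), it suffices to show that $2^{-j(2-q)}D_j\to0$ almost surely. A point of $S_{2^{j+1}}$ located at $x$ is non-isolated at scale $r_j$ with probability at most $C\min\{1,2^{-j}Mf(x)\}$.

If $1<q<2$, then $\sum_j2^{-j(2-q)}\min\{2^j,y\}\le Cy^{q-1}$. By Hölder's inequality,
$$\mathbb E\sum_j2^{-j(2-q)}D_j\le C\int f\,(Mf)^{q-1}\le C\|f\|_q^q<\infty,$$
which proves the claim.

If $q=1$, fix $y>0$ and let $Z_j$ count the non-isolated points with $Mf(X_i)\le y$. Then $\mathbb EZ_j\le Cy$, so $2^{-j}Z_j\to0$ almost surely. The strong law, applied to the points with $Mf(X_i)>y$, gives $\limsup2^{-j}D_j\le2\mu\{Mf>y\}$. Let $y\to\infty$. ∎

### 2.5 Admissible bandwidths and consistency

The preceding bounds and counterexamples match, which gives the main theorem.

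**Theorem 12.** *Let $m\ge1$, $0\le p<\infty$ and $1\le q\le\infty$.*

*(a) For $q<2$, the bandwidth $d_{\omega_n}$ is admissible for every $f\in\mathcal F_{p,q}$ if and only if (U) and (L) hold.*

*(b) For $q\ge2$, it is admissible for every $f\in\mathcal F_{p,q}$ if and only if (U) and (S) hold. The same conditions characterize admissibility for all densities that satisfy A1 and have finite $p$-th moment.*

*(c) Fix $f\in L^2$. If $f$ has connected support and $J(r)<\infty$ for all $r$, as every Gaussian does, then $d_{\omega_n}$ is admissible if and only if (S) holds. If $f$ is a power law as in Theorem 8(b), then $d_{\omega_n}$ is admissible if and only if (S) holds and $(n-\omega_n)/n^{m/\alpha}\to\infty$.*

*Proof.* In (a), sufficiency follows from Theorems 8(a) and 11. Necessity follows from Counterexamples 6 and 7, whose densities belong to $\mathcal F_{p,q}$.

In (b), all the densities concerned lie in $L^2$, so sufficiency follows from Theorems 8(a) and 10. Counterexample 6 shows that (U) is necessary. Theorem 10, applied to a Gaussian, shows that (S) is necessary.

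Part (c) combines Theorem 10 with Theorems 3 and 8(b). Gaussians are covered by Lemma 4. ∎

The classical MISE consistency theorem concerns deterministic bandwidths, while $d_{\omega_n}$ depends on the sample. We therefore treat the MISE directly. We assume that the characteristic function of $K$ satisfies
$$|\widehat K(u)|^2\le C(1+\|u\|^2)^{-s}\quad\text{for some }s>m/2. \tag{6}$$
This holds for the Gaussian and Epanechnikov kernels, and for the uniform kernel on a ball.

**Theorem 13.** *Let $f\in L^2$, let $K$ satisfy (6), and take $h_n=d_{\omega_n}$. Then $\mathbb E\|\hat f_n-f\|_2^2\to0$ if and only if $\omega_n\to\infty$ and $d_{\omega_n}\to0$ in probability.*

*Proof.* The function $(1+\|u\|^2)^{-s}$ is integrable, and is the characteristic function of a scale mixture of Gaussians. Let $W$ be the bounded continuous density of that mixture, and scale it in the same way as $K$. Plancherel's theorem and the bound $\mathbb E|\widehat\mu_n(u)-\widehat\mu(u)|^2\le1/n$ give, for every $g>0$,
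$$\mathbb E\sup_{h\ge g}\|K_h*(\mu_n-\mu)\|_2^2\le\frac C{ng^{m/2}}, \tag{7}$$
$$\sup_{h\ge g}\|K_h*\mu_n\|_2^2\le\frac C{n^2}\sum_{i,k\le n}W_g(X_i-X_k). \tag{8}$$

Suppose $\omega_n\to\infty$ and $h_n\to0$ in probability. Fix $t>0$, and define $g_l$ by $ng_l^{m/2}=t2^{-l}$ for $l\ge0$. The constants below do not depend on $t$ or $l$. The bias $\|K_h*f-f\|_2$ is at most $2\|f\|_2$ and tends to zero with $h$. Bounded convergence and (7) give
$$\limsup_n\mathbb E\big[\|\hat f_n-f\|_2^2\,;\,h_n\ge g_0\big]\le C/t .$$

It remains to treat the events $F_l=\{g_{l+1}\le h_n<g_l\}$. A ball of radius $r$ contains at most $3^m$ points with mutual distances greater than $r$. So one new point is adjacent to at most $3^m$ components, and it increases $D$ by at most $3^m$. Once $\omega_n\ge4\cdot3^m$, the event $F_l$ therefore implies the event $F_l'$ that $X_3,\dots,X_n$ span at least $\omega_n/2$ edges at scale $g_l$. By (5) and Markov's inequality,
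$$\mathbb P(F_l')\le Ct^24^{-l}/\omega_n .$$

Apply (8) with $g=g_{l+1}$. The diagonal terms total at most $C2^l/t$. The off-diagonal terms all have the same expectation on $F_l$, by exchangeability. Moreover, $F_l'$ is independent of $(X_1,X_2)$, and $\mathbb EW_g(X_1-X_2)\le\|f\|_2^2$. Hence
$$\mathbb E\big[\|\hat f_n-f\|_2^2\,;\,h_n<g_0\big]\le C\sum_{l\ge0}\Big(\frac{2^l}t+\|f\|_2^2\Big)\frac{t^24^{-l}}{\omega_n}\to0 .$$
Letting $t\to\infty$ proves sufficiency.

If $\omega_n\not\to\infty$, then $\omega_n$ is constant along a subsequence. For each $t>0$, Lemma 9 bounds $\mathbb P(n^2h_n^m\le4t)$ away from zero along that subsequence. Since $K\ge0$, on this event
$$\|\hat f_n\|_2^2\ge\frac{\|K\|_2^2}{nh_n^{m/2}}\ge\frac{\|K\|_2^2}{2\sqrt t}.$$
For small $t$ this exceeds $(\|f\|_2+1)^2$, so the MISE does not tend to zero.

Finally, suppose $\mathbb P(h_n\ge g)\not\to0$ for some $g>0$. The function $h\mapsto\|K_h*f-f\|_2$ is continuous and tends to $\|f\|_2$ at infinity. It is positive, because $|\widehat K(u)|<1$ for $u\ne0$. It is thus bounded away from zero on $[g,\infty)$. By (7), the MISE again does not tend to zero. ∎

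## 3 The largest-gap bandwidth $d_*$

We now turn to the open problem. Let $\Delta=\max_i(d_{i+1}-d_i)$; ties in the choice of $i_*$ may be broken arbitrarily. Exactly $N(n,r)-1$ death times exceed $r$. Hence
$$\Delta\ge\frac{d_{n-1}-r}{N(n,r)}\qquad\text{whenever }d_1\le r<d_{n-1}. \tag{9}$$
This inequality lets us rule out positions for the largest gap without locating it.

### 3.1 Admissibility of $d_*$ for light tails

**Theorem 14.** *Suppose $f>0$ and $J(r)<\infty$ for all $r>0$. Suppose also that, for some $\beta>0$ and all large $R$, $\log f$ has Lipschitz constant at most $R^\beta$ on $B(0,R)$. Then $d_*$ is admissible. This includes every Gaussian density, and every finite mixture of Gaussian densities, in every dimension.*

*Proof.* By Theorem 3, $d_*\le d_{n-1}\to0$ almost surely. Put $k=\lceil n/2\rceil$. By Theorem 11 with $q=1$, it suffices to show that almost surely $i_*\ge k$ for all large $n$.

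Let $L=\log n$ and $\sigma=(2L)^{-\beta}$, and choose $\rho$ with $T(\rho)=L^2/n$. Lemma 4 gives $T(L)\le n^{-3}$ for large $n$. The map $x\mapsto x+\sigma x/\|x\|$ is injective and has Jacobian at least $1$. On $B(0,L)$, it decreases $f$ by a factor of at most $e$. So
$$T(\rho+\sigma)\ge e^{-1}\big(T(\rho)-T(L)\big)\ge L^2/(3n).$$
Consequently, outside an event of probability at most $n^{-2}+2e^{-L^2/3}$:

- all of $S_n$ lies in $B(0,L)$;
- at most $2L^2$ points have norm greater than $\rho$;
- at least one point has norm greater than $\rho+\sigma$.

By the Borel–Cantelli lemma, these statements almost surely hold for all large $n$.

They imply that two consecutive ordered norms differ by at least $u=\sigma/(2L^2)$, and therefore $d_{n-1}\ge u$. By (2), $N(n,r)\le C(L/r)^m$ for $r\le L$, and so $d_k\le CLn^{-1/m}$. Applying (9) with $r=u/2$ gives
$$\Delta\ge c\,u^{m+1}L^{-m}.$$
The right side is a constant times a fixed power of $\log n$, so it eventually exceeds $d_k$. Every gap with index less than $k$ has length at most $d_k$. Hence $i_*\ge k$.

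A Gaussian satisfies the hypotheses by Lemma 4. For a finite mixture, $J$ is at most the sum of the corresponding integrals for the components. Also, $\nabla\log f$ is pointwise a convex combination of finitely many affine functions, so it grows at most linearly. ∎

### 3.2 Failure of $d_*$ for fat tails

**Theorem 15.** *Suppose $T>0$ and $\liminf_{R\to\infty}T(2R)/T(R)>0$. Then $\limsup d_*=\infty$ almost surely, and $d_*$ does not tend to $0$ in probability. This includes all power laws and multivariate $t$ distributions.*

*Proof.* Choose $R_n$ with $T(R_n)=1/n$, so that $R_n\to\infty$. Consider the event that exactly two points lie outside $B(0,R_n)$, with norms $a>2R_n$ and $b>5a$. We have $T(5R)\ge cT(R)$ for large $R$, and $T(\|X_1\|)$ is uniform on $(0,1)$. For large $n$, the probability of the event is therefore
$$n(n-1)\Big(1-\frac1n\Big)^{n-2}\,\mathbb E\big[T(5\|X_1\|)\,;\,\|X_1\|>2R_n\big]\ge c\,n^2T(2R_n)^2\ge c' >0.$$

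On this event, all points but one lie in $B(0,a)$, so $d_{n-2}\le2a$. The remaining point gives $d_{n-1}>4a$. The last gap exceeds $d_{n-2}$ and is thus the unique largest gap. Both outer points are isolated at scale $R_n$, so $d_*=d_{n-2}>R_n$.

Hence $\mathbb P(d_*>R_n)\ge c'$ for large $n$, and $\mathbb P(\limsup d_*=\infty)\ge c'$. The latter event is invariant under finite permutations of $(X_i)$. By the Hewitt–Savage law, its probability is $1$. ∎

### 3.3 The threshold between the two cases

**Theorem 16.** *Let $m\ge2$ and $f(x)=e^{-\psi(\|x\|)}$, where $\psi:[0,\infty)\to\mathbb R$ is convex, nondecreasing and bounded above by a polynomial. Then $d_*$ is admissible if and only if $\psi(R)/(R\log R)\to\infty$.*

*Proof.* Write $\psi'$ for the right derivative. The density is log-concave, and $0\le\psi'(R)\le\psi(R+1)-\psi(0)$. Sufficiency therefore follows from Lemma 4 and Theorem 14.

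Suppose the condition fails. Convexity gives $\psi'(2R)\le(\psi(3R)-\psi(0))/R$, and integrability makes $\psi'$ eventually positive. So there are $a,A>0$ and a sequence $R\to\infty$ along which
$$a\le\psi'(R)\le\psi'(2R)\le A\log R .$$
All limits below are along this sequence, and "with high probability" means with probability tending to $1$.

Divide $[R,2R]$ into $\lfloor\sqrt R\rfloor$ equal intervals. On one of them, $\psi'$ varies by a factor of at most $(a^{-1}A\log R)^{1/\lfloor\sqrt R\rfloor}=1+o(1)$. Let $\rho$ be its midpoint, and put $\lambda=\log R/\psi'(\rho)$. Then $1/A\le\lambda\le a^{-1}\log R$. Call $(\|x\|-\rho)/\lambda$ the *height* of $x$.

We work with a Poisson sample of intensity $g=e^{\psi(\rho)}f$. Uniformly over heights $\tau\in[-2m,2m]$,
$$g=R^{-\tau+o(1)}. \tag{10}$$
Set $\eta=1/(30m)$, $\varepsilon=2\sqrt m/\log R$ and $\delta=R^{-8\eta}$. Both $\varepsilon$ and $\delta$ are $o(\lambda)$.

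*Step 1: there are few components at scale $s_1=(m-1-3\eta)\lambda$.* We use a covered core, as in Adler et al. (2014). Let $B_0$ be the ball of points with height at most $-\eta$. On $B_0$, we have $g\ge R^{\eta-o(1)}$. By a union bound, with high probability every grid cube of side $1/\log R$ inside $B_0$ is occupied. Every point of $B_0$ is then within $\varepsilon$ of a sample point in $B_0$.

Since $B_0$ is convex, its sample points are connected at scale $3\varepsilon$. Every sample point of height at most $m-1-5\eta$ joins this component at scale $s_1$. By (10) and the bound $\psi'\ge a$, the expected number of higher points is at most
$$R^{-(m-1-5\eta)+o(1)}\int_0^\infty(3R+u)^{m-1}e^{-au}\,du=R^{5\eta+o(1)}.$$
So with high probability there are at most $R^{6\eta}$ components at scale $s_1$, and $d_1\le s_1$.

*Step 2: there is a large gap.* On the sphere at any fixed height, we can choose $R^{m-1-o(1)}$ centres $z$ whose balls $B(z,m\lambda)$ are disjoint. The restrictions of the sample to these balls are independent.

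Take centres at height $m-1-\eta$, and let $s_2=(m-1-2\eta)\lambda$. All heights in $B(z,s_2+\varepsilon)$ are at least $\eta-o(1)$, so the integral of $g$ over this ball is $o(1)$. With probability $R^{-(m-1-\eta)+o(1)}$, the ball contains exactly one sample point and that point lies in $B(z,\varepsilon)$.

With high probability this happens for some $z$, and then the largest death time exceeds $s_2$. By Step 1 and (9),
$$\Delta\ge\eta\lambda R^{-6\eta}>2\delta .$$

*Step 3: the gaps near zero are small.* Take centres at height $2\eta$ and fix a unit vector $e$. Let $l\ge1$ be an integer with $l\delta\le\eta\lambda$. Consider the event that $B(z,\eta\lambda+\delta)$ contains exactly two sample points, one in $B(z,\delta/4)$ and one in $B(z+l\delta e,\delta/4)$.

Heights in the large ball lie between $\eta-o(1)$ and $3\eta+o(1)$. By (10), the integral of $g$ over it is $o(1)$, and the event has probability at least
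$$R^{-(16m+6)\eta-o(1)}\ge R^{-2/3}.$$
Since $m\ge2$, it fails at every centre with probability at most $\exp(-R^{1/4})$. There are at most $R$ values of $l$. So with high probability the event occurs at some centre for every $l$.

When it occurs, the first point has its nearest neighbour at a distance within $\delta/2$ of $l\delta$. Every nearest-neighbour distance is a death time, because a singleton component merges at that scale. It follows that $(u,u+2\delta]$ contains a death time for every $u\in[0,\eta\lambda/2]$.

By Steps 2 and 3, the largest gap cannot start in $[0,\eta\lambda/2]$. Thus $d_*>\eta/(2A)$ with high probability. If $d_*$ tended to zero in probability for $S_n$, it would also do so for an independent Poisson sample size with mean $e^{\psi(\rho)}\to\infty$. Hence $d_*$ is not admissible. ∎

## 4 Discussion and conclusions

Theorem 12 separates the two ways in which a Rips bandwidth can fail. Large ranks are limited by the tails of the density, and small ranks by its peaks. Smoothness affects neither limit. The range in Theorem 2 turns out to be exactly the range that works for all densities. Under A1, its upper end is sharp, while its lower end can be relaxed to (S). Theorem 13 shows that MISE consistency needs even less at the lower end, namely $\omega_n\to\infty$.

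Theorem 12 is unchanged by a data-dependent linear standardization whose singular values almost surely stay bounded away from zero and infinity. Such a map changes each death time by a bounded factor.

The results on $d_*$ support the move to a quantile in the updated lookout algorithm. The largest-gap rule works for Gaussian mixtures, but when $m\ge2$ it already fails for the density proportional to $e^{-\|x\|}$, which has all moments.

Some questions remain open. Our results on $d_*$ concern the unscaled sample, as does the theory in Hyndman et al. (2026), and the exact threshold is proved only for the spherical class in Theorem 16. We have also not studied the generalized Pareto step that converts density estimates into anomaly probabilities.
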